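# On the Round Complexity of Reducing Half-spaces to Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Known reductions from privately learning half-spaces over a grid $\mathcal X^d$ to privately learning thresholds take about $d$ consecutive rounds. We determine how many rounds are needed by black-box reductions that apply a threshold algorithm to statistics of blocks of examples, when the block size, the accuracy and the number of calls do not depend on $|\mathcal X|$. For algebraic statistics of bounded complexity, such as angles and coordinates, the answer is $\log_2 d+O(1)$. For arbitrary statistics it is exactly two, for every $d\ge2$. The upper bounds have constants that grow rapidly with $d$, so they save rounds but not examples.

**Keywords:** Differential Privacy, Half-spaces, Thresholds, Adaptivity, Lower Bounds

## 1. Introduction

Thresholds are among the best understood classes in private learning, so it is natural to reduce richer classes to them. Huang et al. (2024) propose such a reformulation for half-spaces. They describe the normal vector by its angles and find the angles one after another with a private threshold learner. For affine half-spaces in dimension $d$ this takes $d$ consecutive calls.

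The sample complexity they state, $\tilde O(d\log^*|\mathcal X|)$, cannot be lowered except in its logarithmic factors, since $\Omega(d\log^*|\mathcal X|)$ examples are necessary (Dharangutte and Sanyal, 2026). We therefore ask how far the reformulation itself can be improved.

Nissim et al. (2025, Appendix C) showed that the algorithm of Huang et al. is not differentially private. They also gave a valid reformulation: split the sample into blocks, compute one number from each block, and pass these numbers to a private one-dimensional algorithm. It too handles one coordinate per round. Is such a long chain of calls necessary?

**Main result: (informal)** Consider black-box reductions of this block form whose block size, accuracy and number of calls are independent of $|\mathcal X|$.

1. If the block statistics are algebraic of bounded complexity, then $\lfloor\log_2d\rfloor+1$ rounds are necessary and $\lfloor\log_2(d+1)\rfloor+3$ rounds suffice.
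2. If the statistics are arbitrary, then two rounds suffice for every $d$. One round does not suffice for any $d\ge2$: with $q$ parallel calls of constant accuracy, the blocks must have size $\Omega(\log^*|\mathcal X|-\log^*q)$.

The lower bounds allow randomized reductions with improper outputs. They concern reductions in the sense of Definition 2, and do not apply to algorithms that form the threshold instance from the whole sample at once.

The logarithm has an algebraic source. We hide the data by a shear, and show that one round reveals little more than an abelian quotient of the group of shears that are still unknown. The full group of shears has derived length $\lfloor\log_2d\rfloor+1$.

### 1.1. Related Work

#### 1.1.1. Privately Learning Thresholds

Beimel et al. (2013) learn thresholds by first choosing a scale and then a stable interval at that scale. Our two-round reduction extends this idea to all coordinates at once. Bun et al. (2015) showed that three private tasks reduce to one another: properly learning thresholds, finding an interior point, and estimating a cumulative distribution function. On $N$ points their sample complexity is $\tilde\Theta(\log^*N)$ (Bun et al., 2015; Cohen et al., 2023).

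#### 1.1.2. Privately Learning Half-spaces

The learners of Beimel et al. (2019) and Kaplan et al. (2020) fix one coordinate at a time by quasi-concave optimization. Nissim et al. (2025) use blocks and interior points instead, and obtain sample complexity $\tilde O(d^{5.5}\log^*|\mathcal X|)$. The component-by-component learner of Karni and Tsfadia (2026) improves this to $\tilde O(d^{2.5}\log^*|\mathcal X|)$. We know of no earlier lower bound on the rounds of such reductions, and of none that takes $o(d)$ rounds.

### 1.2. Other Related Works

Blocks come from the sample-and-aggregate method of Nissim et al. (2007). A call with two possible values is a $b$-wise statistical query (Feldman and Ghazi, 2017). Ramsey's theorem was applied to private thresholds by Alon et al. (2019), and our Hilbert-space use of it is in the spirit of Brunel and Sucheston (1974). Our loop argument is an order-theoretic relative of the collapse of the center of the Heisenberg group under Lipschitz maps (Cheeger and Kleiner, 2010).

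### 1.3. Organization

Section 2 defines the model. Section 3 proves the lower bound in two dimensions, then the lower bound in high dimensions, and then the matching upper bounds. Section 4 lists open questions.

## 2. Preliminaries

Let $\mathcal X=\{x\in\mathbb Z:|x|\le X\}$ and $[n]=\{1,\dots,n\}$. For $w\in\mathbb R^{d+1}$, the half-space $h_w$ labels $x\in\mathcal X^d$ by $1$ if $\langle w,(x,1)\rangle\ge0$, and by $-1$ otherwise. A distribution $\mathcal D$ on labeled examples is *realizable* if some half-space has error zero on it. We write $\mathrm{TV}$ for total variation distance.

### 2.1. Reductions to Thresholds

**Definition 1 (Call)** *A block is a sequence of $b$ labeled examples. A call is a randomized map $f$ from blocks to a finite ordered set. Let $F_{\mathcal D}(v)=\Pr_{B\sim\mathcal D^b}[f(B)\le v]$. A function $\hat F$ is a valid answer with accuracy $\tau\in(0,1)$ if $\|\hat F-F_{\mathcal D}\|_\infty\le\tau$.*

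By the results in Section 1.1.1, a call with $N$ values can be answered privately from $\tilde O(\log^*N)$ fresh blocks, suppressing the privacy and accuracy parameters. Conversely, a valid answer can replace a threshold learner. If $f$ returns a labeled number, ordered first by label, then $\hat F$ gives the error of every threshold to within $O(\tau)$. It also gives an approximate median.

**Definition 2 (Reduction)** *An $r$-round reduction with parameters $(b,q,\tau)$ makes at most $q$ calls in each of $r$ rounds and then outputs a hypothesis. The calls of a round may depend arbitrarily on the reduction's coins and on earlier rounds. The reduction has error $\alpha$ if, for every realizable $\mathcal D$ and every rule for choosing valid answers, its output has error at most $\alpha$ with probability at least $2/3$.*

**Definition 3 (Algebraic Call)** *A call $f$ is algebraic of complexity $s$ if the following holds once the labels of two blocks $B,B'$ and the coins of both evaluations are fixed. Whether $f(B)\le f(B')$ is determined by the signs of at most $s$ real polynomials of degree at most $s$ in the coordinates of $B$ and $B'$.*

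This covers angles, and every statistic computed by boundedly many arithmetic operations and comparisons with real constants. Computation between rounds is not restricted.

**Lemma 4** *A valid answer determines a set of at most $1/\tau$ values, called its net, that meets every interval in which $f(B)$ falls with probability at least $3\tau$.*

**Proof** For each integer $1\le j\le1/\tau$, take the least $v$ with $\hat F(v)\ge j\tau$, if there is one. Let $p$ be the probability that $f(B)$ lies to the left of the interval. The value taken for the $j$ with $p+\tau<j\tau\le p+2\tau$ lies in the interval. ■

### 2.2. Shears

A *shear* of $\mathbb R^d$ is a lower triangular matrix with unit diagonal, indexed by $0,\dots,d$. It acts affinely on points $z$ through the convention $z_0=1$.

Let $U_k$ be the normal subgroup of shears $g$ with $g_{ij}=0$ for $0<i-j<k$. The first $k-1$ subdiagonals of a product depend only on those of its factors. Within $U_k$, the subdiagonals $k,\dots,2k-1$ add under multiplication.

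Let $E_{ij}(\lambda)$ be the identity matrix with $\lambda$ placed in position $(i,j)$. For $i>l>j$,

$$E_{il}(\lambda)\,E_{lj}(\mu)\,E_{il}(-\lambda)\,E_{lj}(-\mu)=E_{ij}(\lambda\mu),\tag{1}$$

and $E_{ij}(\cdot)$ commutes with the factors on the left.

Given positive integers $L_1,\dots,L_d$ and $L_0=1$, the distribution $\mathcal Q=\mathcal Q(L_1,\dots,L_d)$ draws each $z_i$ independently and uniformly from $\{-L_i,\dots,L_i-1\}$. The label is $1$ exactly when $z_d\ge0$. For an integer shear $g$, the distribution $g\mathcal Q$ replaces $z$ by $gz$ and keeps the label. It is realized by the half-space $(g^{-1}x)_d\ge0$.

**Lemma 5** *Let $g$ be an integer shear.*

*(a) For every integer $\lambda$, $\mathrm{TV}(gE_{ij}(\lambda)\mathcal Q,\,g\mathcal Q)\le|\lambda|L_j/L_i$.*

*(b) The errors of any hypothesis on $g\mathcal Q$ and on $gE_{d0}(L_d)\mathcal Q$ sum to at least $1/2$.*

**Proof** Since $g$ permutes $\mathbb Z^d$, assume $g=I$. For (a), fix the coordinates other than $z_i$. Then $z_i$ is shifted by at most $|\lambda|L_j$, which changes at most $2|\lambda|L_j$ of its $2L_i$ labeled values. For (b), the positive half of the first distribution is the negative half of the second. ■

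## 3. Reducing Half-spaces to Thresholds

Both lower bounds rest on the fact that a quantile cannot increase all the way around a loop.

A pair $(F,F')$ of distribution functions *rises at level $p$ with margin $\lambda$* if some $v$ has $F(v)\ge p+\lambda$ and $F'(v)\le p-\lambda$. A *$\tau$-test* for a call $f$ consists of a level $p\in(0,1)$ that is a multiple of $\tau/2$, together with the order on the range of $f$ or its reverse. There are at most $4/\tau$ tests.

On a pair $(\mathcal D,\mathcal D')$, the test evaluates $f$ on $\lceil200/\tau^2\rceil$ blocks from each distribution. It accepts if the two empirical distribution functions rise at level $p$ with margin $\tau/6$.

**Lemma 6** *Fix a call. Let $\mathcal D_0,\dots,\mathcal D_t=\mathcal D_0$ and $\mathcal D'_0,\dots,\mathcal D'_{t-1}$ be distributions, with $t\ge1$. Suppose that for every $e<t$:*

1. *$\mathrm{TV}(\mathcal D'_e,\mathcal D_{e+1})<\tau/(12b)$;*
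2. *the acceptance probabilities of each $\tau$-test on $(\mathcal D_e,\mathcal D'_e)$ and on $(\mathcal D_0,\mathcal D'_0)$ differ by less than $1/2$.*

*Then $\|F_{\mathcal D_0}-F_{\mathcal D'_0}\|_\infty\le\tau$.*

**Proof** Otherwise, after possibly reversing the order, $(F_{\mathcal D_0},F_{\mathcal D'_0})$ rises with margin $\tau/4$ at the level $p$ of some test.

An empirical distribution function of $k$ draws deviates by more than $\lambda$ with probability at most $2\exp(-2k\lambda^2)$ (Massart, 1990). So on any pair, both empirical functions are within $\tau/12$ of the true ones with probability at least $3/4$. Hence the test accepts the first pair with probability at least $3/4$, and every pair with probability greater than $1/4$.

It follows that every pair $(F_{\mathcal D_e},F_{\mathcal D'_e})$ rises at level $p$ with margin $\tau/12$, say at $v_e$. Put $v_t=v_0$. By condition 1,

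$$F_{\mathcal D_{e+1}}(v_e)<p<F_{\mathcal D_{e+1}}(v_{e+1}).$$

Thus $v_0<v_1<\dots<v_t=v_0$, a contradiction. ■

### 3.1. A Lower Bound in Two Dimensions

For half-planes through the origin, one call on the label and the angle of an example suffices. This is the two-dimensional case of Huang et al. We show that one round fails as soon as the boundary may miss the origin.

The hard examples lie near a line and cluster around one of its points at many scales. Large scales barely notice when the point slides along the line. Small scales barely notice when the line turns about the point. By (1), sliding and turning together translate the line. The next lemma prevents a test from telling large scales from small ones.

**Lemma 7** *For all $K,J\ge1$ and $\zeta\in(0,1)$ there is an $n$ with $\log^*n\le K+\log^*(KJ/\zeta)+O(1)$ and the following property. Let $(G_{\mathbf i})_{\mathbf i\in[n]^K}$ lie in the unit ball of a Hilbert space. Then there are subsets $I_1<\dots<I_J$ of $[n]$ of equal size, and an average $\bar G$ of the $G_{\mathbf i}$, such that every nonempty union $S$ of these subsets satisfies*

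$$\big\|\mathbb E_{\mathbf i\in S^K}G_{\mathbf i}-\bar G\big\|\le\zeta .$$

**Proof** After averaging over permutations of $\mathbf i$, we may assume that $G_{\mathbf i}$ is symmetric. Let $M=\lceil20K^2/\zeta^2\rceil$. Color each set $W=\{i_1<\dots<i_{K+1}\}$ by the $K$ integers

$$\big\lfloor M\,\|G_{W\setminus i_j}-G_{W\setminus i_{j+1}}\|^2\big\rfloor,\qquad j\in[K].$$

There are $\chi=(4M+1)^K$ colors. By Erdős and Rado (1952), a monochromatic set of size $m=JM^2$ exists once $n$ is the $K$-fold iterated exponential of $3m\chi\log\chi$. This gives the bound on $\log^*n$. Cut the set into consecutive *runs* of length $M$, and let each $I_j$ consist of $M$ consecutive runs.

For an increasing $K$-tuple $\rho$ of runs, let $G[\rho]$ be the average of $G$ over their product. Suppose that $\rho$ and $\rho'$ differ in one position, and fix the indices in all other positions. The resulting $2M$ vectors have pairwise squared distances in $[c,c+1/M)$ for some $c\le4$. Let $V,V'$ be uniform among the vectors of one run and $W,W'$ among those of the other, all independent. Then

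$$\|\mathbb EV-\mathbb EW\|^2=\mathbb E\|V-W\|^2-\tfrac12\mathbb E\|V-V'\|^2-\tfrac12\mathbb E\|W-W'\|^2\le\frac{c+1}{M}.$$

Hence $\|G[\rho]-G[\rho']\|\le\sqrt{5/M}$.

Let $\bar G$ be the value of $G[\cdot]$ on the first $K$ runs. Every $\rho$ reaches this tuple by at most $K$ such changes, made from left to right. So $\|G[\rho]-\bar G\|\le\zeta/2$. Finally, a uniform $\mathbf i\in S^K$ has two entries in one run with probability at most $K^2/(2M)\le\zeta/4$, which contributes at most $\zeta/2$. ■

**Theorem 8** *Let $d\ge2$. If a one-round reduction over $\mathcal X^d$ has parameters $(b,q,\tau)$ and error $\alpha<1/4$, then*

$$\log^*|\mathcal X|\le\log^*q+O(b/\tau^2).$$

**Proof** By setting the other coordinates to zero, assume $d=2$. A test reads $K=2b\lceil200/\tau^2\rceil$ examples. Put

$$T=\lceil13b/\tau\rceil,\qquad t=4T+4,\qquad\zeta=\frac{\tau}{3000\,q\,t^2}.$$

Take $n$ from Lemma 7 with $J=2T$, and put

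$$R=\lceil K/\zeta\rceil,\qquad H=R^{2n},\qquad Y=\lceil14tH/\zeta\rceil .$$

Then $\log^*(4Y^2)\le\log^*q+O(K)$. We assume $X\ge4Y^2$ and derive a contradiction. Extend the calls arbitrarily to examples in $\mathbb Z^2$.

*The distributions.* For $S\subseteq[n]$, let $\mathcal D_{g,S}$ be the uniform mixture of the distributions $g\mathcal Q(R^{2i},H)$ over $i\in S$. Let $Z=E_{20}(H)$, which commutes with every shear. Choose $g$ with $g_{10},g_{21}$ uniform in $[Y]$ and $g_{20}$ uniform in $[Y^2]$, independently. Both $\mathcal D_{g,S}$ and $\mathcal D_{gZ,S}$ are realizable and supported on $\mathcal X^2$.

All expectations below are over $g$, the reduction's coins, a uniformly chosen call and a uniformly chosen test.

For $\mathbf i\in[n]^K$, let $G_{\mathbf i}(g)$ be the test's acceptance probability on the shears $g$ and $gZ$ when its $e$-th example uses scale $i_e$. Apply Lemma 7 in $L^2$ of the probability space just described. For $0\le j\le T$ let $S_j=I_{j+1}\cup\dots\cup I_{j+T}$, and let $\Psi_j(g)$ be the acceptance probability on $(\mathcal D_{g,S_j},\mathcal D_{gZ,S_j})$. Then

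$$\mathbb E|\Psi_j(g)-\bar G(g)|\le\zeta\qquad\text{for all }j.$$

*Sliding and turning.* Let $m=\max S_0$, so that $S_T\subseteq\{m+1,\dots,n\}$. Put

$$P=E_{10}(R^{2m+1}),\qquad Q=E_{21}(H/R^{2m+1}).$$

By (1), $QPQ^{-1}P^{-1}=Z$. By Lemma 5(a), for every integer shear $g$,

$$\mathrm{TV}(\mathcal D_{gP,S_T},\mathcal D_{g,S_T})\le1/R,\qquad\mathrm{TV}(\mathcal D_{gQ,S_0},\mathcal D_{g,S_0})\le1/R.\tag{2}$$

Right multiplication by $P^{\pm1}$ or $Q^{\pm1}$ changes the law of $g$ by at most $2H/Y$ in total variation. A word $c$ of at most $7t$ such letters therefore changes it by at most $\zeta$. This gives $\mathbb E|\Psi_j(gc)-\bar G(gc)|\le2\zeta$.

By (2), a letter $P^{\pm1}$ changes $\Psi_T$ by at most $K/R\le\zeta$, and a letter $Q^{\pm1}$ changes $\Psi_0$ by at most $\zeta$. So each letter changes $\bar G$ by at most $5\zeta$ in expected absolute value. For every word $c$ of at most $6t+2$ letters and every $j$, we obtain

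$$\mathbb E|\Psi_j(gc)-\Psi_0(g)|\le35t\zeta.\tag{3}$$

*The loop.* Define states $(\omega_e,j_e)$ for $0\le e\le t$, starting from $(I,0)$, by the following steps. All multiplications are on the right.

- Multiply $\omega$ by $Q^{-t}$, then raise $j$ to $T$ in unit steps.
- Multiply $\omega$ by $P$, then lower $j$ to $0$ in unit steps.
- Multiply $\omega$ by $Q^{t}$, then raise $j$ to $T$ in unit steps.
- Multiply $\omega$ by $P^{-1}$, then lower $j$ to $0$ in unit steps.

This takes $4T+4=t$ steps and ends at $(Z^{-t},0)$. Put $c_e=\omega_eZ^e$, a word of at most $6t+2$ letters, so that $c_t=c_0=I$. Let

$$\mathcal D_e=\mathcal D_{gc_e,S_{j_e}},\qquad\mathcal D'_e=\mathcal D_{gc_eZ,S_{j_e}}.$$

Since $Z$ is central, $\mathcal D_{e+1}$ arises from $\mathcal D'_e$ by one of the steps above. Their distance is therefore at most $\max(1/T,t/R)<\tau/(12b)$.

By (3), Markov's inequality and a union bound, condition 2 of Lemma 6 holds for all calls except with probability $q\cdot(4/\tau)\cdot t\cdot70t\zeta<1/10$. When it holds, the exact answers for $\mathcal D_{g,S_0}$ are also valid for $\mathcal D_{gZ,S_0}$.

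*The contradiction.* Let the true distribution be one of these two, chosen by a fair coin. Give the exact answers for $\mathcal D_{g,S_0}$ whenever they are valid. The hypothesis computed from these answers is independent of the coin, so by Lemma 5(b) its error is at least $1/4$ with probability at least $1/2$. Thus the reduction fails with probability at least $1/2-1/10>1/3$. ■

### 3.2. A Lower Bound in High Dimensions

An algebraic call cannot oscillate quickly, and this takes the place of Ramsey's theorem. It also lets us repeat the argument in every round.

Fix $d,b,s,\tau$. For an integer $L$ and a shear $g$, let $g^{(L)}$ have entries $L^{i-j}g_{ij}$. The map $g\mapsto g^{(L)}$ is a homomorphism. When $g^{(L)}$ is an integer matrix, define

$$\mathcal D_g=g^{(L)}\mathcal Q(L,L^2,\dots,L^d),$$

and write $F_g$ for $F_{\mathcal D_g}$. If $T$ divides $L$, then Lemma 5(a) gives

$$\mathrm{TV}(\mathcal D_{gE_{ij}(\pm1/T)},\mathcal D_g)\le1/T.\tag{4}$$

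**Lemma 13** below will show that each round can double $k$ in $U_k$. The next lemma shows that it cannot do more.

**Lemma 9** *Let $k\ge1$, let $\gamma>0$, and let $\mathcal H\subseteq U_{2k}$ be a finite set of integer shears. There are an integer $T$ and a finite set $\Phi\subseteq U_k$ of integer shears with the following property. For every multiple $L$ of $T$, every integer shear $g'$, every $h\in\mathcal H$ and every algebraic call of complexity $s$,*

$$\Pr_{g\sim\Phi}\big[\|F_{g'g}-F_{g'gh}\|_\infty>\tau\big]\le\gamma,$$

*provided that $X$ is large enough in terms of $L$, $g'$ and the preceding parameters.*

**Proof** Let $\Phi$ consist of the shears in $U_k$ with $g_{ij}\in[Y^{i-j}]$ whenever $i-j\ge k$. We choose $Y$ last.

*Signs are stable.* Fix a real $c\in U_k$. We claim that

$$\Pr_{g\sim\Phi}[\operatorname{sign}\pi(gc)\ne\operatorname{sign}\pi(g)]\to0\quad\text{as }Y\to\infty,\tag{5}$$

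uniformly over polynomials $\pi$ of degree at most $s$ in the free entries of $g$.

Assume $\pi\ne0$. Use the variables $g_{ij}/Y^{i-j}\in(0,1]$, and scale the coefficient vector of $\pi$ to unit length. Such polynomials are uniformly Lipschitz on bounded sets. Right multiplication by $c$ moves each variable by $O_c(1/Y)$. So a change of sign forces $|\pi|=O_c(1/Y)$ on the whole grid cell with corner $g$.

It remains to see that the volume of $\{|\pi|\le\lambda\}$ in the unit cube tends to zero with $\lambda$, uniformly in $\pi$. This holds because the polynomials form a compact set and each vanishes only on a null set. This proves (5).

*The loops.* Write $h=h_1\cdots h_u$ with $u\le d^2$, where each factor is some $E_{ij}(\lambda)$ with $i-j\ge2k$ and $\lambda$ a nonzero integer. Put $\tau'=\tau/d^2$ and $T=\lceil13b/\tau'\rceil$.

Consider one factor $h_a=E_{ij}(\lambda)$. Let $l=j+k$, so that $E_{il}(\cdot)$ and $E_{lj}(\cdot)$ lie in $U_k$. Put $\mu=4T|\lambda|$ and $t=4\mu T$, so that $\mu^2=t|\lambda|$.

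By (1), the commutator of $E_{il}(\mu)$ and $E_{lj}(-\mu\operatorname{sign}\lambda)$ is $h_a^{-t}$. Split its four factors into $t$ steps of the form $E_{il}(\pm1/T)$ or $E_{lj}(\pm1/T)$, and let $\omega_e$ be the product of the first $e$ steps. Put

$$c_e=h_1\cdots h_{a-1}\,\omega_e\,h_a^e\in U_k,\qquad\mathcal D_e=\mathcal D_{g'gc_e},\qquad\mathcal D'_e=\mathcal D_{g'gc_eh_a}.$$

Then $c_t=c_0$, and $c_{e+1}$ is $c_eh_a$ times one step. By (4), condition 1 of Lemma 6 holds with accuracy $\tau'$. We take $X$ large enough that the grid contains the supports of all these distributions.

For a $\tau'$-test, let $\Psi(g)$ be its acceptance probability on $(\mathcal D_{g'g},\mathcal D_{g'gh_a})$. Fix the test's coins and its draws from $\mathcal Q(L,\dots,L^d)$. The labels are then fixed, and the examples are affine functions of the entries of $g$. The outcome depends only on how the values of $f$ compare. It is therefore determined by the signs of boundedly many polynomials of degree at most $s$ in $g$.

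By (5), $\mathbb E|\Psi(gc_e)-\Psi(gc_0)|\to0$ as $Y\to\infty$, uniformly in $L$, $g'$ and $f$. There are finitely many choices of $h$, $a$, $e$ and the test. So for large $Y$, with probability at least $1-\gamma$, condition 2 of Lemma 6 holds for all factors of $h$. Then each factor changes $F$ by at most $\tau'$, and $h$ changes it by at most $\tau$. ■

**Theorem 10** *For all $d,b,q,\tau,s$ and all sufficiently large $X$, every reduction over $\mathcal X^d$ with parameters $(b,q,\tau)$, algebraic calls of complexity $s$ and error $\alpha<1/4$ has at least $\lfloor\log_2d\rfloor+1$ rounds.*

**Proof** Suppose that $m=\lfloor\log_2d\rfloor$ rounds suffice. Let $\Phi_m=\{I,E_{d0}(1)\}$, which is contained in $U_{2^m}$. For $r=m-1,\dots,0$, apply Lemma 9 with

$$k=2^r,\qquad\mathcal H=\Phi_{r+1}\cdots\Phi_m,\qquad\gamma=\frac1{10mq}$$

to obtain $\Phi_r$ and $T_r$. Let $L$ be the product of the $T_r$. Draw $g_r$ uniformly from $\Phi_r$, independently for $0\le r\le m$, and let the true distribution be $\mathcal D_{g_0\cdots g_m}$.

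Consider the run in which every call of round $r+1$ receives the answer $F_{g_0\cdots g_r}$. The calls of that round are determined by the coins and by $g_0,\dots,g_{r-1}$. They are therefore independent of $g_r$ and of $h=g_{r+1}\cdots g_m$. By Lemma 9, each answer is invalid with probability at most $\gamma$. So with probability at least $9/10$, this run agrees with the run under the rule that gives these answers whenever they are valid.

The output of this run is independent of $g_m$. By Lemma 5(b), its error is at least $1/4$ with probability at least $1/2$. Thus the reduction fails with probability greater than $1/3$, a contradiction. ■

### 3.3. Matching Reductions

In this subsection, all implied constants, block sizes and accuracies depend only on $d$ and the target error. A matrix is *bounded* if its entries are $O(1)$.

Put $D=d+1$. We view an example $(x,y)$ as the constraint $y\langle w,(x,1)\rangle>0$ on $w\in\mathbb R^D$. Let $\mathrm{viol}(w)$ be the probability that a random constraint fails. It bounds the error of $h_w$. Since the domain is finite, some $w\in(-1,1)^D$ has $\mathrm{viol}(w)=0$.

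Shears now act on $\mathbb R^D$. A *scaling* is a map $A=\mathrm{diag}(a_1,\dots,a_D)$ with positive entries, and we put $a_0=1$.

A simplex in $\mathbb R^i$ is *round* if it lies in $[-C,C]^i$ and has volume at least $1/C$, for a constant $C$. By Cramer's rule, the affine map from the standard simplex onto a round simplex is bounded, and so is its inverse. This has three consequences.

- **(R1)** The largest absolute value of an affine function on a round simplex is within a constant factor of its largest coefficient in absolute value.
- **(R2)** A round simplex contains an axis-parallel cube of side $\Omega(1)$.
- **(R3)** An affine map taking one round simplex onto another is bounded.

We first show that a single call finds all $D$ scales of the solution set, even though each scale depends on the coordinates chosen before it.

**Lemma 11** *For every $\eta>0$ there are a list $\mathcal N(B)$ of $O(1)$ shears, computed from a block by $O(1)$ arithmetic operations and comparisons, and one algebraic call with the following property. Every valid answer determines a set of $O(1)$ scalings. For some $A$ in this set and some simplex $\Sigma\subseteq\mathbb R^D$:*

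*(a) every $w\in\Sigma$ has $\mathrm{viol}(w)\le\eta$;*

*(b) with probability at least $4^{-D}$ over $B$, the simplex $(nA)^{-1}\Sigma$ is round for some $n\in\mathcal N(B)$. The constant $C$ depends only on $d$.*

**Proof** Let $V_m(B)$ be the set of points of $(-1,1)^D$ that satisfy the first $m$ constraints of $B$. Put $\gamma=4^{-D}$ and $\eta_D=\eta/(D+1)$.

For $i=D,\dots,1$, choose $m_i$ so that, with probability at least $1-\gamma$, every point of $V_{m_i}(B)$ has $\mathrm{viol}\le\eta_i$. Such an $m_i$ depends only on $d$ and $\eta_i$ (Blumer et al., 1989). Then put $\eta_{i-1}=\min\{\eta_i,\gamma/(Dm_i)\}$. The block size is $\max_im_i$.

*The call.* Fourier–Motzkin elimination describes the projection of $V_{m_i}(B)$ onto the first $i$ coordinates by $O(1)$ strict inequalities. Those involving $w_i$ have the form $w_i>\theta(w_{<i})$ or $w_i<\theta(w_{<i})$ with $\theta$ affine. Let $\Theta_i(B)$ be the set of these $\theta$.

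A *frame of order $i$* is a shear $n$ of $\mathbb R^i$ such that

$$(n^{-1}w)_j=w_j-\theta_j(w_{<j}),\qquad\theta_j\in\Theta_j(B),\quad j\le i.$$

Let $\mathcal N(B)$ list the frames of order $D$.

Consider all functions $(\theta-\theta')\circ n$, where $i\le D$, $\theta,\theta'\in\Theta_i(B)$, and $n$ is a frame of order $i-1$. Let $\mathcal K(B)$ list the absolute values of their nonzero coefficients, including constant terms. By repeating entries, give $\mathcal K(B)$ a fixed length $N=O(1)$.

The call returns a uniformly random entry of $\mathcal K(B)$, and its accuracy is $\tau=4^{-D}/(3DN)$. Let $\mathcal A$ be the net of the answer. We output all scalings whose entries are products of at most $D$ elements of $\mathcal A$.

*The induction.* For $i=0,\dots,D$ we construct three objects:

- points $v_0,\dots,v_i\in(-1,1)^D$ with $\mathrm{viol}\le\eta_i$, whose first $i$ coordinates span a simplex $\Sigma_i\subseteq\mathbb R^i$;
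- a scaling $A_i=\mathrm{diag}(a_1,\dots,a_i)$, where $a_j$ is a product of at most $j$ elements of $\mathcal A$;
- a set $\mathcal G_i$ of blocks of probability at least $4^{-i}$, each having a frame $n$ of order $i$ for which $(nA_i)^{-1}\Sigma_i$ is round.

For $i=0$, take $v_0$ with $\mathrm{viol}(v_0)=0$, and let $\mathcal G_0$ contain all blocks.

For the step from $i-1$ to $i$, let $\mathcal G$ consist of the blocks in $\mathcal G_{i-1}$ for which $V_{m_i}(B)$ contains $v_0,\dots,v_{i-1}$ and contains only points with $\mathrm{viol}\le\eta_i$. Its probability is at least $4^{-(i-1)}-2\gamma\ge2\cdot4^{-i}$.

Let $c$ be the centroid of $\Sigma_{i-1}$. Let $\lambda$ be the affine function on $\Sigma_{i-1}$ that interpolates the $i$-th coordinates of $v_0,\dots,v_{i-1}$.

For $B\in\mathcal G$, the $i$-th coordinates of the points of $V_{m_i}(B)$ that begin with $c$ form an interval $(\theta^-(c),\theta^+(c))$, where $\theta^\pm\in\Theta_i(B)$. Call its length $\Delta(B)$. By convexity, $\theta^-<\lambda<\theta^+$ on all of $\Sigma_{i-1}$. Since $c$ is the average of the $i$ vertices,

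$$0<\theta^+-\theta^-\le i\,\Delta(B)\quad\text{on }\Sigma_{i-1}.\tag{6}$$

Apply (R1) to $(\theta^+-\theta^-)\circ nA_{i-1}$ on the round simplex $(nA_{i-1})^{-1}\Sigma_{i-1}$. With (6), this shows that $\Delta(B)$ is within a constant factor $E\ge1$ of $\kappa a_j$, for some $\kappa\in\mathcal K(B)$ and some $0\le j<i$.

Let $\sigma$ be a median of $\Delta$ conditioned on $\mathcal G$, and let $\sigma'$ be its maximum on $\mathcal G$. The blocks of $\mathcal G$ with $\Delta\ge\sigma$ have probability at least $4^{-i}$, and one index $j$ serves a $1/D$ fraction of them. So the call falls in $[\sigma/(Ea_j),\,E\sigma'/a_j]$ with probability at least $4^{-i}/(DN)\ge3\tau$. By Lemma 4, some $\kappa\in\mathcal A$ satisfies

$$a_i:=\kappa a_j\in[\sigma/E,\ E\sigma'].$$

Take $B^*\in\mathcal G$ with $\Delta(B^*)=\sigma'\ge a_i/E$. Its interval contains $\lambda(c)$, and hence one of the two numbers $\lambda(c)\pm a_i/(3E)$. Let $v_i$ be a point of $V_{m_i}(B^*)$ that begins with $c$ followed by this number. Then $\mathrm{viol}(v_i)\le\eta_i$, and

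$$\operatorname{vol}\Sigma_i=\operatorname{vol}\Sigma_{i-1}\cdot\frac{a_i}{3Ei}.$$

Let $\mathcal G_i$ consist of the blocks of $\mathcal G$ with $\Delta\le\sigma$. It has probability at least $4^{-i}$. For such a block, extend its frame by $\theta_i=\theta^+$. Since $\Delta\le Ea_i$, (6) gives $|w_i-\theta^+(w_{<i})|=O(a_i)$ at every vertex of $\Sigma_i$. Also $\Sigma_i$ projects onto $\Sigma_{i-1}$. Together with the volume formula, this shows that $(nA_i)^{-1}\Sigma_i$ is round.

Finally, take $A=A_D$ and $\Sigma=\Sigma_D$. A constraint violated at a point of $\Sigma$ is violated at one of its $D+1$ vertices, which gives (a). ■

If calls may round to a lattice, one more call finishes the job.

```
Algorithm 1: TwoRounds
1. Make the call of Lemma 11 and obtain a set of scalings.
2. For a block B followed by m further examples, let Λ be the set of w such that
     w lies in both A(ξ Z^D) and nA([-C,C]^D), for a listed A and an n in N(B),
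     and w satisfies the m further constraints.
   Make the call that returns each point of Λ with probability 1/N',
   and returns ⊥ otherwise.
3. Output h_w for the point w at which the answer has its largest jump.
```

**Theorem 12** *For every $d$ and $\alpha>0$ there is a two-round reduction, with one call per round, that always outputs a half-space of error at most $\alpha$. Its block size and accuracy depend only on $d$ and $\alpha$.*

**Proof** Choose $m$ with $(1-\alpha)^m\le4^{-D}/8$, and apply Lemma 11 with $\eta=1/(2m)$. Let $\xi$ be the side length in (R2).

Given $w_{<j}$, the coordinate $w_j$ of a point in the image of a cube of side $\ell$ under $nA$ ranges over an interval of length $a_j\ell$. So $nA([-C,C]^D)$ contains at most $(2C/\xi+1)^D$ points of $A(\xi\mathbb Z^D)$, and $|\Lambda|\le N'$ for a constant $N'$. For the same reason, (R2) shows that $\Sigma$ contains a point $w^*$ of $A(\xi\mathbb Z^D)$, where $A$ is the scaling promised by Lemma 11.

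Let the second call have accuracy $\tau=4^{-D}/(16N')$. By Lemma 11, $w^*\in\Lambda$ with probability at least $4^{-D}/2$, so the call returns $w^*$ with probability at least $8\tau$. A point with $\mathrm{viol}>\alpha$ is returned with probability at most $(1-\alpha)^m/N'\le2\tau$.

Each jump of a valid answer is within $2\tau$ of the true probability. The largest jump, ignoring $\bot$, is therefore at a point with $\mathrm{viol}\le\alpha$. ■

Without rounding, we locate the unknown shear by descending the derived series.

**Lemma 13** *Let $u^*$ be an unknown shear and $k\ge1$. Suppose that a block gives $O(1)$ shears, computed by $O(1)$ arithmetic operations and comparisons, and that with probability $\Omega(1)$ one of them, $u$, has $(u^*)^{-1}u$ bounded. Suppose also that we know a shear $\hat u$ for which the first $k-1$ subdiagonals of $\hat u^{-1}u^*$ are bounded. Then one round of $O(1)$ algebraic calls gives $O(1)$ shears, one of which has this last property with $2k$ in place of $k$.*

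**Proof** For a shear $g$, let $[g]$ be $g$ with all subdiagonals from the $k$-th on erased, and put $\pi(g)=g[g]^{-1}\in U_k$. Let $g^*=\hat u^{-1}u^*$. For $u$ as in the statement, write $g=\hat u^{-1}u=g^*\beta$, where $\beta$ is bounded. Both $[g^*]$ and $[g]$ are bounded, so

$$\pi(g^*)^{-1}\pi(g)=[g^*]\,\beta\,[g]^{-1}$$

is a bounded element of $U_k$. Hence $\pi(g)$ and $\pi(g^*)$ differ by $O(1)$ on subdiagonals $k,\dots,2k-1$.

For each position on these subdiagonals, make the call that returns this entry of $\pi(\hat u^{-1}u)$ for a random listed $u$. With a small enough constant accuracy, Lemma 4 shows that its net contains a value within $O(1)$ of the entry of $\pi(g^*)$.

Output all shears $\hat u\hat n$, where $\hat n\in U_k$ takes its entries on these subdiagonals from the nets and is zero below them. For the right choice, the first $2k-1$ subdiagonals of $(\hat u\hat n)^{-1}u^*=\hat n^{-1}\pi(g^*)[g^*]$ are bounded. ■

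**Theorem 14** *For every $d$ and $\alpha>0$ there is a reduction with algebraic calls and $\lfloor\log_2(d+1)\rfloor+3$ rounds that always outputs a half-space of error at most $\alpha$. Its parameters and the complexity of its calls depend only on $d$ and $\alpha$.*

**Proof** In the first round, apply Lemma 11 with $\eta=\alpha/2$. We then treat all listed scalings in parallel. Consider the promised one, $A$.

Put $\Sigma'=A^{-1}\Sigma$, and let a block give the shears $u=A^{-1}nA$ for $n\in\mathcal N(B)$. With probability at least $4^{-D}$, one of them makes $u^{-1}\Sigma'$ round. Fix one such shear $u^*$. By (R3), $(u^*)^{-1}u$ is bounded for every other such $u$.

Starting from $\hat u=I$, apply Lemma 13 with $k=1,2,4,\dots$ while $k\le D$, treating all current candidates in parallel. After $\lfloor\log_2D\rfloor+1$ rounds we have $O(1)$ candidates, one of which has $\hat u^{-1}u^*$ bounded.

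For this candidate $\hat u^{-1}\Sigma'$ is round, with a larger constant. By (R2), it contains a point $z$ of a fixed finite grid. So one of the $O(1)$ points $A\hat uz$ lies in $\Sigma$. In the last round, estimate $\mathrm{viol}$ at each of these points to within $\alpha/4$ by a two-valued call, and output the best. ■

The calls in Theorems 12 and 14 take $|\mathcal X|^{O(1)}$ values, since there are only that many blocks. Answering each call privately from fresh blocks thus gives private proper learners with $\tilde O(\log^*|\mathcal X|)$ examples for fixed $d$ and $\alpha$. Their dependence on $d$ is far worse than that of the learners in Section 1.1.2.

## 4. Conclusion

In the block model, the chain of $d$ threshold problems behind private half-space learning can be shortened to $\log_2d+O(1)$ rounds with algebraic statistics, and no further. With arbitrary statistics it can be shortened to two rounds, but not to one when $d\ge2$.

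Our lower bounds hold however large the block size and the number of calls are as functions of $d$. Our reductions use this freedom. We do not know whether $o(d)$ rounds are possible when the block size, the number of calls and the inverse accuracy must all be polynomial in $d$. The additive constant in the algebraic case also remains open.
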